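# Superquadratic method for definable generalized equations: local solvability suffices for almost every Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Taylor method for an inclusion $0\in f(x)+G(x)$ in Banach spaces is known to converge superquadratically under Aubin continuity. We suppose that $G$ acts on finitely many coordinates through a closed semialgebraic, or more generally definable, graph, and that the derivative of $f$ is invertible on the remaining coordinates, if there are any. If the reduced Jacobian at the solution avoids a closed null set, Aubin continuity can be replaced by local solvability of the linearized inclusion. No order is lost: a center–Hölder second derivative of exponent $\theta$ gives order $2+\theta$. Solvability is also necessary for the method to converge for all smooth $f$ with the given value and derivative. Examples show that neither the null set nor definability can be omitted.

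**AMS (MOS) Subject Classification Codes:** 47H04, 65K10, 49J53, 03C64

**Key Words:** Generalized equations, superquadratic method, local solvability, semiregularity, Aubin continuity, o-minimal structure, ω-condition.

## 1. Introduction

Optimality systems, complementarity problems and variational inequalities can all be written as generalized equations in the sense of Robinson [20].

Let $X$ and $Y$ be Banach spaces, and let $\mathbb B_r(x)$ be the closed ball with center $x$ and radius $r$. Let $f:X\to Y$ be twice Fréchet differentiable and let $G:X\to 2^Y$ have closed graph. To approximate a solution $x^*$ of

$$0\in f(x)+G(x), \tag{1.1}$$

we use the iteration

$$0\in A(x_{k+1},x_k)+G(x_{k+1}), \tag{1.2}$$

where

$$A(z,x)=f(x)+\nabla f(x)(z-x)+\tfrac12\nabla^2f(x)(z-x)^2. \tag{1.3}$$

The linear and quadratic models of (1.1) at $x^*$ are

$$L(x)=f(x^*)+\nabla f(x^*)(x-x^*)+G(x),\qquad Q(x)=A(x,x^*)+G(x).$$

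The map $Q^{-1}$ is *Aubin continuous* at $(0,x^*)$ with constant $M_0$ if, for all $y,y'$ near $0$ and all $x\in Q^{-1}(y)$ near $x^*$, some $x'\in Q^{-1}(y')$ satisfies $\|x-x'\|\le M_0\|y-y'\|$. By the Lyusternik–Graves theorem, $Q^{-1}$ has this property for some constant exactly when $L^{-1}$ does [9].

Under Aubin continuity, Geoffroy, Hilout and Piétrus [12] obtained cubic convergence of (1.2) when $\nabla^2 f$ is Lipschitz. Geoffroy and Piétrus [13] treated Hölder second derivatives, and Argyros [1] center–Hölder ones. Argyros and Hilout [2] worked on a neighborhood $V$ of $x^*$ with the conditions

$$\|\nabla^2f(x)-\nabla^2f(z)\|\le\omega(\|x-z\|),\qquad x,z\in V, \tag{1.4}$$

$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le\omega_0(\|x-x^*\|),\qquad x\in V, \tag{1.5}$$

where $\omega$ and $\omega_0$ are nondecreasing. They obtained order $2$ in general, and order $2+\theta$ when the modulus is $O(r^\theta)$. Roubal and Valdman [22] reached order $2+\theta$ with linear subproblems. All these results assume Aubin continuity.

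Other approaches constrain the subproblems in different ways. Following Bonnans [3], cubically convergent methods have been studied under semistability [5], combined in [4] with a form of hemistability, which postulates that the nearby subproblems are solvable. Solvability can also be derived from a nonzero topological degree [11] or from acyclicity of the solution sets [21].

In this paper we ask only that the linearized problem have solutions. Let $\Phi:X\to2^Y$ satisfy $0\in\Phi(x^*)$.

- $\Phi$ is *open at* $x^*$ if $\Phi(\mathbb B_a(x^*))$ is a neighborhood of $0$ for every $a>0$.
- $\Phi$ is *$(M,b)$-semiregular at* $x^*$ if, whenever $\|y\|\le b$, some $x\in\Phi^{-1}(y)$ satisfies $\|x-x^*\|\le M\|y\|$.

Both properties concern the single point $x^*$, and both follow from Aubin continuity of $\Phi^{-1}$. Unlike Aubin continuity, they can be destroyed by arbitrarily small Lipschitz perturbations (see [6]). The fixed point argument of [2] therefore does not apply.

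We prove that openness of $L$ at $x^*$ nevertheless gives the orders of convergence of [2], under two restrictions. The first is the structural assumption $(\mathcal H1)$ below, which in finite dimensions says only that the graph of $G$ is closed and definable. The second is that the (reduced) Jacobian avoids a closed null set determined by $G$, $x^*$ and $f(x^*)$. Conversely, openness of $L$ is necessary if the method is to converge for all smooth $f$ with the given value and derivative at $x^*$.

The main step is a generic Lyusternik–Graves theorem for openness at a point. It differs from the Sard theorem of Ioffe [15], which gives regularity for almost every right-hand side of a definable inclusion. Here the right-hand side is fixed and may be critical. Our proof adapts an idea from Mather's theorem on generic projections [18] (see also [14]): a relation that is stable under multiplication by linear functions is stable under multiplication by all polynomials.

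As an illustration, let $G$ be the normal cone map of $\mathbb R^n_+$, with $x^*=0$, $f(0)=0$ and $B=\nabla f(0)$. Then $y\in L(x)$ is the linear complementarity problem

$$x\ge0,\qquad Bx-y\ge0,\qquad\langle x,Bx-y\rangle=0. \tag{1.6}$$

Aubin continuity holds exactly when $B$ is a P-matrix [7, 8]. Openness holds exactly when (1.6) is solvable for every $y$, that is, when $B$ is a Q-matrix. Indeed, $L$ is positively homogeneous, and by Carathéodory's theorem a solvable problem (1.6) has a solution of norm $O(\|y\|)$. For instance, every matrix with positive entries is a Q-matrix [7]. Our results show that, for $B$ outside an algebraic hypersurface, (1.2) converges locally and cubically for all smooth $f$ with these data if and only if $B$ is a Q-matrix.

Section 2 contains the tools and the assumptions. Section 3 contains the main theorems, their proofs and the examples.

## 2. Background material and assumptions

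We write $|\cdot|$ for the Euclidean norm, and give matrices the operator norm. *Definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic sets are the basic example. A set described by a first-order formula in definable sets is definable. We use the following consequences of the monotonicity and cell decomposition theorems.

**Lemma 1.** (see [10])

(a) *A definable subset of $\mathbb R$ either contains or misses some interval $(0,\tau)$. A definable function on $(0,\tau)$ has a limit in $[-\infty,\infty]$ at $0$.*

(b) *A definable family of nonempty sets has a definable selection.*

(c) *A definable set with empty interior has null closure. If it is semialgebraic, it lies in an algebraic hypersurface. Almost every point in the domain of a definable map has a neighborhood, contained in the domain, on which the map is $C^1$. Definable maps do not increase dimension, and injective ones preserve it.*

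(d) *A definable map on $(0,\tau)\times U$, with $U$ open and nonempty, is continuous on $(0,a]\times\mathbb B$ for some $a>0$ and some closed ball $\mathbb B\subset U$ of positive radius.*

(e) *In a definable family of functions $\mathbb R\to\mathbb R$, the members are piecewise monotone with a uniformly bounded number of pieces.*

**Lemma 2.** *Let $(\varphi_\lambda)$ be a definable family of functions $\mathbb R^d\to[-1,1]$, and let $U$ be a cube. Then $\sup_\lambda\int_U|\partial_i\varphi_\lambda|<\infty$ for each $i$.*

**Proof.** By Lemma 1(e), the integral of $|\partial_i\varphi_\lambda|$ along a line parallel to the $i$-th axis is bounded independently of the line and of $\lambda$. Apply Fubini's theorem. ∎

**Lemma 3.** (John [16]) *Let $\Sigma$ be a compact metric space. Let $J(w)$ and $\psi(w,\sigma)$, together with their gradients in $w$, be continuous for $w$ near $\bar w\in\mathbb R^d$ and $\sigma\in\Sigma$. Suppose that $\bar w$ locally minimizes $J$ subject to $\psi(w,\sigma)\ge0$ for all $\sigma\in\Sigma$. Then there are at most $d$ points $\sigma_j$ with $\psi(\bar w,\sigma_j)=0$, and numbers $\lambda,c_j\ge0$, not all zero, such that*

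$$\lambda\nabla J(\bar w)=\sum_jc_j\nabla_w\psi(\bar w,\sigma_j).$$

Given $n,m\ge1$, put $p=2m+1$. Let $\mathcal P$ be the space of polynomial maps $E(u)=\sum_{|\beta|\le p}u^\beta E_\beta$ from $\mathbb R^n$ to $\mathbb R^m$, with norm $\|E\|=\sum_\beta|E_\beta|$. Let $\|F\|_{C^p}$ be the largest of the suprema of $\|\nabla^iF\|$, $0\le i\le p$, on the unit ball of $\mathbb R^n$.

**Lemma 4.** (Kergin [17], Micchelli [19]) *There is a constant $C_1=C_1(n,m)$ with the following property. For any points $u_0,\dots,u_m$ of the unit ball and any $\mathbb R^m$-valued $C^p$ map $F$ near that ball, some $\mathcal KF\in\mathcal P$ has the same value and first derivative as $F$ at every $u_j$, and $\|\mathcal KF\|\le C_1\|F\|_{C^p}$.*

Here $\mathcal KF$ is the Kergin interpolant at nodes $a_0,\dots,a_p$ that list each $u_j$ twice. The bound follows from Micchelli's formula, in which $\Delta_r$ is the standard simplex:

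$$\mathcal KF(u)=\sum_{r=0}^p\int_{\Delta_r}\nabla^rF(\sigma_0a_0+\dots+\sigma_ra_r)(u-a_0,\dots,u-a_{r-1})\,d\sigma .$$

The error of the method will be measured by

$$R(x)=A(x^*,x)-f(x^*).$$

**Lemma 5.** *Let $V$ be an open convex neighborhood of $x^*$ on which $\|\nabla^2f\|\le h$. For $x\in V$ and $r=\|x-x^*\|$, we have $\|R(x)\|\le hr^2$. Under (1.4), $\|R(x)\|\le r^2\int_0^1(1-s)\,\omega(sr)\,ds$. Under (1.5), $\|R(x)\|\le r^2\omega_0(r)$.*

**Proof.** Apply a linear functional of norm one and use Taylor's formula on the segment from $x$ to $x^*$. This gives

$$\|R(x)\|\le r^2\int_0^1(1-s)\,\|\nabla^2f(x+s(x^*-x))-\nabla^2f(x)\|\,ds .$$

The norm in the integral is at most $2h$, $\omega(sr)$ and $2\omega_0(r)$, respectively. ∎

The next lemma is the classical Lyusternik–Graves argument. It is needed only to recover the results of [2].

**Lemma 6.** *Let $Q^{-1}$ be Aubin continuous at $(0,x^*)$ with constant $M_0>0$. Let $M>M_0$ and $h>0$. There are $\rho,b>0$ such that $F+G$ is $(M,b)$-semiregular at $x^*$ for every polynomial $F$ of degree at most two with $F(x^*)=f(x^*)$, $\|\nabla F(x^*)-\nabla f(x^*)\|\le\rho$ and $\|\nabla^2F\|\le h$.*

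**Proof.** Put $\lambda=1/M_0-1/M$ and $e=F-A(\cdot,x^*)$. Then $e(x^*)=0$, and for small $\rho$ and $b$ the map $e$ is $\lambda$-Lipschitz on $\mathbb B_{Mb}(x^*)$. Let $\|y\|\le b$ and $z_0=x^*$. For small $b$, Aubin continuity gives successively $z_{i+1}\in Q^{-1}(y-e(z_i))$ with $\|z_{i+1}-z_i\|\le M_0(M_0\lambda)^i\|y\|$. These bounds sum to $M\|y\|$. Since the graph of $G$ is closed, the limit $z$ satisfies $y\in F(z)+G(z)$. ∎

**Lemma 7.** *Let $X\ne\{0\}$, let $P:X\to Y$ be a continuous polynomial of degree at most two, and let $y_j\to0$. After passing to a subsequence, there are points $z_j\to x^*$ and a $C^\infty$ map $\tilde f$ whose Taylor polynomial of degree two is $P$ at $x^*$ and $P-y_j$ at $z_j$.*

**Proof.** We may assume $\|y_j\|\le4^{-j^2}$. Choose $e\in X$ and $\phi\in X^*$ with $\phi(e)=1$. Choose a smooth function $\chi$, supported in $(1/2,2)$ and equal to $1$ near $1$. The function $q(s)=\sum_j\chi(4^js)y_j$ is smooth, and all its derivatives vanish at $0$. Take $\tilde f(x)=P(x)-q(\phi(x-x^*))$ and $z_j=x^*+4^{-j}e$. ∎

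We now define the exceptional set. Let $\Gamma\subset\mathbb R^n\times\mathbb R^m$ be closed and definable, with $(0,0)\in\Gamma$. We also write $\Gamma$ for the set-valued map with this graph. For $t>0$, put

$$\Gamma_t=\{(u,v):|u|\le1,\ (tu,tv)\in\Gamma\}.$$

Let $\varepsilon,t,\eta>0$ and $B\in\mathbb R^{m\times n}$. Consider the following data:

- a vector $y\in\mathbb R^m$ with $|y|\le1$, and a polynomial $E\in\mathcal P$ with $\|E\|\le\varepsilon$;
- points $(u_j,v_j)\in\Gamma_t$ and weights $c_j\ge0$, for $0\le j\le m$, with $\sum_jc_j=1$.

For such data and every multi-index $\alpha$, put

$$P(u)=Bu-y+E(u),\qquad \ell_j=P(u_j)+v_j,\qquad \mu_\alpha=\sum_jc_ju_j^\alpha\ell_j. \tag{2.1}$$

We call $(\varepsilon,t,\eta,B)$ *degenerate* if the data can be chosen so that:

(D1) $|\ell_j|=\eta$ for all $j$;

(D2) $\langle\ell_j,\nabla P(u_j)u'+v'\rangle\ge0$ for all $j$ and all $(u',v')$ in the contingent cone to $\Gamma_t$ at $(u_j,v_j)$;

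(D3) $|\mu_0|\le\varepsilon\max_{|\alpha|\le p}|\mu_\alpha|$.

Define

$$Z_\varepsilon=\{B:\exists t_0>0\ \forall t\in(0,t_0)\ \exists\eta_0>0\ \forall\eta\in(0,\eta_0),\ (\varepsilon,t,\eta,B)\text{ is degenerate}\},$$

and $Z=\bigcap_{\varepsilon>0}Z_\varepsilon$. Let $Z'$ be the set of matrices $B$ that have neither of the following two properties.

(I) There are $c,a>0$ such that $|u|\le c|Bu+v|$ for all $(u,v)\in\Gamma$ with $|u|\le a$.

(II) There are $c,a>0$ such that, whenever $0<s\le a$ and $|y|\le s/c$, some $(u,v)\in\Gamma$ satisfies $|u|=s$ and $Bu+v=y$.

The sets $Z$ and $Z'$ are definable. The exceptional set is

$$\mathcal N(\Gamma)=\overline{Z\cup Z'}. \tag{2.2}$$

Our assumptions at the solution $x^*$ are the following.

- $(\mathcal H0)$ On an open convex neighborhood $V$ of $x^*$, the map $f$ is twice Fréchet differentiable and $\|\nabla^2f\|\le h$ for some $h>0$.
- $(\mathcal H1)$ $X=\mathbb R^n\times X_1$ and $Y=\mathbb R^m\times Y_1$, and $G(u,\xi)=G_0(u)\times\{0\}$, where $G_0$ has a closed definable graph. In the corresponding block form $\nabla f(x^*)=(T_{ij})$, the operator $T_{22}:X_1\to Y_1$ is an isomorphism.
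- $(\mathcal H2)$ The *reduced Jacobian* $B=T_{11}-T_{12}T_{22}^{-1}T_{21}$ is not in $\mathcal N(\Gamma)$. Here $x^*=(u^*,\xi^*)$, $f=(f_1,f_2)$, and $\Gamma=\operatorname{gph}G_0-(u^*,-f_1(x^*))$.
- $(\mathcal H3)$ $L$ is open at $x^*$.
- $(\mathcal H3)^\star$ $Q^{-1}$ is Aubin continuous at $(0,x^*)$ with constant $M_0>0$.

**Remark 8.** In finite dimensions we take $X_1=Y_1=\{0\}$. Then $(\mathcal H1)$ says that $G$ has a closed definable graph, and $B=\nabla f(x^*)$. In general, if $G$ has the stated form and $\nabla f(x^*)$ is Fredholm, the condition on $T_{22}$ can always be arranged. One moves the kernel of $T_{22}$ into $\mathbb R^n$, and a complement of its range into $\mathbb R^m$.

## 3. Convergence analysis

We begin with the three main results.

**Theorem 9.** *The set $\mathcal N(\Gamma)$ is closed and has Lebesgue measure zero. If $\Gamma$ is semialgebraic, it lies in an algebraic hypersurface.*

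*Suppose that $(\mathcal H0)$–$(\mathcal H3)$ hold. Then there are $M,\delta>0$ such that every $x_0\in\mathbb B_\delta(x^*)$ starts a sequence $(x_k)$ satisfying (1.2) and*

$$\|x_{k+1}-x^*\|\le M\|R(x_k)\|\le\tfrac12\|x_k-x^*\|. \tag{3.1}$$

*Write $r_k=\|x_k-x^*\|$. Then $r_{k+1}\le Mhr_k^2$. Under (1.4) and (1.5), respectively,*

$$r_{k+1}\le Mr_k^2\int_0^1(1-s)\,\omega(sr_k)\,ds,\qquad r_{k+1}\le Mr_k^2\,\omega_0(r_k). \tag{3.2}$$

*In particular, the convergence is superquadratic if $\nabla^2f$ is continuous at $x^*$. It has order at least $2+\theta$ if $\omega_0(r)=O(r^\theta)$.*

*The same convergence statements hold under $(\mathcal H0)$ and $(\mathcal H3)^\star$ alone, with any $M>M_0$.*

The last sentence is essentially known, and it contains Theorems 5 and 6 of [2]. The new assertion is the one under $(\mathcal H3)$.

**Theorem 10.** *Suppose that $(\mathcal H0)$–$(\mathcal H3)$ hold and that $x^*$ is isolated in $L^{-1}(0)$. Then $M$ and $\delta$ can be chosen so that, for $x_k\in\mathbb B_\delta(x^*)$, problem (1.2) has a solution in $\mathbb B_{3\delta}(x^*)$, and every solution in that ball satisfies (3.1). In particular, any solution nearest to $x_k$ satisfies (3.1).*

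*Isolation follows from $(\mathcal H1)$ and $(\mathcal H2)$ if $\dim\operatorname{gph}G_0\le m$. This is the case when $n=m$ and $G_0$ is monotone.*

Theorem 10 thus applies to variational inequalities and saddle point problems over closed convex semialgebraic sets, whenever $(\mathcal H0)$, $(\mathcal H2)$ and $(\mathcal H3)$ hold.

**Theorem 11.** *Suppose that $(\mathcal H1)$ and $(\mathcal H2)$ hold, and let $p=2m+1$. Let $\mathcal E$ be the set of maps $\tilde f$ with the same value and derivative at $x^*$ as $f$. The following are equivalent.*

(i) *$L$ is open at $x^*$.*

(ii) *$\tilde f+G$ is open at $x^*$ for some $C^p$ map $\tilde f\in\mathcal E$.*

(iii) *$\tilde f+G$ is semiregular at $x^*$, with some constants, for every $C^p$ map $\tilde f\in\mathcal E$.*

(iv) *The convergence statements of Theorem 9 hold for every $\tilde f\in\mathcal E$ satisfying $(\mathcal H0)$.*

(v) *For every $C^\infty$ map $\tilde f\in\mathcal E$ and every $a>0$, the first step of (1.2) for $\tilde f$ has a solution in $\mathbb B_a(x^*)$ whenever $x_0$ is close enough to $x^*$.*

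The proofs rest on four propositions. The first two show that the exceptional set is small. The other two show that, outside it, openness at a point survives smooth perturbations, with uniform constants.

**Proposition 12.** *For every cube $U\subset\mathbb R^{m\times n}$ there is a constant $C$ such that $\operatorname{meas}(Z_\varepsilon\cap U)\le C\varepsilon^{1/p}$ for $0<\varepsilon\le1/2$. Hence $Z$ is a null set.*

**Proposition 13.** *The set $Z'$ has empty interior.*

For a linear operator $T$, let $\mathcal F(T,a,h,\rho)$ be the class of maps $F$ that are $C^p$ near $\mathbb B_a(0)$ and satisfy

$$F(0)=0,\qquad\|\nabla F(0)-T\|\le\rho,\qquad\|\nabla^iF\|\le h\ \text{ on }\mathbb B_a(0)\quad(2\le i\le p).$$

**Proposition 14.** *Let $B\notin\mathcal N(\Gamma)$. Suppose that $g_0+\Gamma$ is open at $0$ for some $C^p$ map $g_0$ with $g_0(0)=0$ and $\nabla g_0(0)=B$. Then there is $M$ with the following property. For all $a,h>0$ there are $\rho,b>0$ such that $g+\Gamma$ is $(M,b)$-semiregular at $0$ for every $g\in\mathcal F(B,a,h,\rho)$.*

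From now on, we translate the data so that $x^*=0$ and $f(x^*)=0$, and we write $T=\nabla f(0)$. Under $(\mathcal H1)$ we then have $G(u,\xi)=\Gamma(u)\times\{0\}$.

**Proposition 15.** *Suppose that $(\mathcal H1)$ and $(\mathcal H2)$ hold, and that $\tilde f+G$ is open at $0$ for some $C^p$ map $\tilde f\in\mathcal E$. Then there is $M$ with the following property. For all $a,h>0$ there are $\rho,b>0$ such that $F+G$ is $(M,b)$-semiregular at $0$ for every $F\in\mathcal F(T,a,h,\rho)$.*

**Proof of Proposition 12.** By Lemma 1(b), choose data satisfying (D1)–(D3) as definable functions of the degenerate quadruple $(\varepsilon,t,\eta,B)$. Let $\varphi=(y,E/\varepsilon)$ at degenerate quadruples, and $\varphi=0$ elsewhere. The scalar components of $\varphi$ lie in $[-1,1]$.

Let $K$ be the sum of the absolute values of all first partial derivatives of these components with respect to the entries of $B$. By Lemma 2,

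$$\int_UK\,dB\le C_U, \tag{3.3}$$

where $C_U$ does not depend on $\varepsilon$, $t$ or $\eta$.

Fix $\varepsilon\le1/2$ and $t$, and put $\kappa=(2\varepsilon)^{-1/p}\ge1$. Let $D$ be the set of pairs $(\eta,B)$ for which the quadruple is degenerate. By Lemma 1(c), almost every point of $D$ has a neighborhood in $D$ on which all the chosen data are $C^1$ in $(\eta,B)$. We claim that

$$K>\kappa/3\quad\text{at every such point.} \tag{3.4}$$

Let $\tau$ be $\eta$ or an entry of $B$. The point $(u_j,v_j)$ stays in $\Gamma_t$ as $\tau$ varies, so both vectors $\pm\partial_\tau(u_j,v_j)$ are in the contingent cone. By (D2),

$$\langle\ell_j,\nabla P(u_j)\partial_\tau u_j+\partial_\tau v_j\rangle=0 .$$

Differentiating $|\ell_j|^2=\eta^2$ therefore gives

$$\langle\ell_j,(\partial_\tau P)(u_j)\rangle=\eta\,\partial_\tau\eta, \tag{3.5}$$

where $\partial_\tau P$ is obtained by differentiating the coefficients of $P$.

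Take $\tau=B_{li}$, multiply (3.5) by $c_ju_j^\alpha$, and sum over $j$. With $e_i$ the $i$-th unit multi-index, we obtain

$$(\mu_{\alpha+e_i})_l=\langle\mu_\alpha,\partial_\tau y\rangle-\sum_{|\beta|\le p}\langle\mu_{\alpha+\beta},\partial_\tau E_\beta\rangle .$$

Summing absolute values over $l$ yields, for every $\alpha$ and $i$,

$$|\mu_{\alpha+e_i}|\le K\Big(|\mu_\alpha|+\varepsilon\max_{|\beta|\le p}|\mu_{\alpha+\beta}|\Big). \tag{3.6}$$

Suppose that $K\le\kappa/3$. Put $S=\sup_\alpha\kappa^{-|\alpha|}|\mu_\alpha|$, which is finite because $|\mu_\alpha|\le\eta$. By (3.6),

$$\kappa^{-|\alpha|-1}|\mu_{\alpha+e_i}|\le\tfrac13(1+\varepsilon\kappa^p)S=\tfrac12S .$$

Hence $S=|\mu_0|$. Now (D3) gives $S\le\varepsilon\kappa^pS=S/2$, so every $\mu_\alpha$ vanishes.

Finally, take $\tau=\eta$ in (3.5), multiply by $c_j$, and sum over $j$. The left side is linear in the vectors $\mu_\beta$, so it is zero. The right side is $\eta>0$. This contradiction proves (3.4).

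By (3.3), (3.4) and Fubini's theorem, for almost every $\eta$ we have

$$\operatorname{meas}\{B\in U:(\varepsilon,t,\eta,B)\text{ is degenerate}\}\le3C_U/\kappa .$$

Apply Fatou's lemma along a sequence of such values $\eta\to0$, and then along a sequence $t\to0$. This gives $\operatorname{meas}(Z_\varepsilon\cap U)\le3C_U(2\varepsilon)^{1/p}$. ∎

**Proof of Proposition 13.** Suppose that $Z'$ contains a nonempty open set $U$. Put

$$d(s,B)=\inf\{|Bu+v|/s:(u,v)\in\Gamma,\ |u|=s\}.$$

For $B\in U$, the failure of (I) means that $\liminf_{s\to0}d(s,B)=0$. By Lemma 1(a), the set in the infimum is nonempty for all small $s$, and $d(s,B)\to0$. The function $d(s,\cdot)$ is $1$-Lipschitz, so this convergence is uniform on compact subsets of $U$.

The infimum is attained because $\Gamma$ is closed. Choose a definable minimizer $(u,v)=(u(s,B),v(s,B))$. By Lemma 1(d), there are $a>0$ and a ball $\mathbb B_\rho(B_0)\subset U$ such that the minimizer is continuous on $(0,a]\times\mathbb B_\rho(B_0)$. After decreasing $a$, we have $d\le\rho/2$ on this set.

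Let $0<s\le a$ and $|y|\le\rho s/2$. The continuous map

$$B\longmapsto B_0-s^{-2}\big(y-Bu(s,B)-v(s,B)\big)\,u(s,B)^{\mathsf T}$$

sends $\mathbb B_\rho(B_0)$ into itself. By Brouwer's theorem it has a fixed point $B$. Applying both sides of the fixed point equation to $u=u(s,B)$ gives $Bu=B_0u-(y-Bu-v)$, that is, $B_0u+v=y$. Thus $B_0$ has property (II), which contradicts $B_0\in Z'$. ∎

**Proof of Proposition 14.** *Step 1: a linear rate for one map.* Since $B\notin Z'$, either (I) or (II) holds.

If (II) holds, then $B+\Gamma$ is semiregular at $0$, and we replace $g_0$ by the linear map $B$. If (I) holds, then $|g_0(u)-Bu|\le|u|/(2c)$ for small $u$. Hence $|u|\le2c|g_0(u)+v|$ for all $(u,v)\in\Gamma$ with $u$ small, and openness of $g_0+\Gamma$ implies its semiregularity.

We may therefore assume that $g_0+\Gamma$ is $(M_1,b_1)$-semiregular at $0$, with $M_1\ge1$. Put $M=2M_1$.

*Step 2: choice of constants.* Since $B\notin Z$, there is $\varepsilon>0$ with $B\notin Z_\varepsilon$. Applying Lemma 1(a) twice, we find $t_0>0$ such that

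$$\text{for each }t<t_0,\ (\varepsilon,t,\eta,B)\text{ is not degenerate for all small }\eta. \tag{3.7}$$

Put $\gamma=\varepsilon/(8C_1M_1)$ and $\rho=\gamma/2$, and write $g^t(u)=g(tu)/t$. For $g\in\mathcal F(B,a,h,\rho)$ and $t\le\min\{1,a\}$, we have $\|g^t-B\|_{C^p}\le\rho+th$. So there is a positive $t_1<\min\{1,a,t_0,M_1b_1\}$, independent of $g$, such that

$$\|g^t-B\|_{C^p}\le\gamma,\qquad\|g_0^t-B\|_{C^p}\le\gamma\qquad(0<t\le t_1). \tag{3.8}$$

Put $b=t_1/M$.

*Step 3: an extremal problem.* Suppose that $g+\Gamma$ is not $(M,b)$-semiregular at $0$. Then there is $y'$, with $0<|y'|\le b$, that has no preimage of norm at most $t:=M|y'|\le t_1$. The vector $\hat y=y'/t$ has norm $1/(2M_1)$, and

$$\min_{(u,v)\in\Gamma_t}|g^t(u)+v-\hat y|>0 .$$

By (3.7), we can choose $\eta>0$ below this minimum such that $(\varepsilon,t,\eta,B)$ is not degenerate.

For $s\in\mathbb R$, put $F_s=g_0^t+s(g^t-g_0^t)$. Minimize

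$$J(y,s)=M_1^2|y|^2+\tfrac12|s|$$

over the closed set of pairs $(y,s)\in\mathbb R^{m+1}$ such that

$$|F_s(u)+v-y|\ge\eta\quad\text{for all }(u,v)\in\Gamma_t. \tag{3.9}$$

The pair $(\hat y,1)$ is feasible, and $J(\hat y,1)=3/4$. Hence a minimizer $(y,s)$ exists, with $|y|<1/M_1\le1$ and $|s|\le3/2$.

We have $s\ne0$. Indeed $|ty|\le b_1$, so semiregularity of $g_0+\Gamma$ gives $(u,v)\in\Gamma_t$ with $g_0^t(u)+v=y$. Thus $J$ is smooth near the minimizer.

Near the minimizer, the constraints (3.9) with large $|v|$ hold automatically. We may therefore apply Lemma 3 on a compact part of $\Gamma_t$, with $\psi=\frac12(|F_s(u)+v-y|^2-\eta^2)$. It gives at most $m+1$ active points $(u_j,v_j)$ and multipliers $\lambda,c_j\ge0$, not all zero. With $\ell_j=F_s(u_j)+v_j-y$, they satisfy

$$2\lambda M_1^2y=-\sum_jc_j\ell_j,\qquad\tfrac12\lambda\operatorname{sign}s=\sum_jc_j\langle\ell_j,(g^t-g_0^t)(u_j)\rangle. \tag{3.10}$$

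By the second equation, the $c_j$ are not all zero. Normalize so that $\sum_jc_j=1$. Repeating a point with weight zero if necessary, we may assume that there are exactly $m+1$ points.

*Step 4: the quadruple is degenerate.* Apply Lemma 4 at the points $u_j$, and put

$$E=\mathcal K(F_s-B),\qquad W=\mathcal K(g^t-g_0^t).$$

Since $|1-s|+|s|\le4$, the bounds (3.8) give $\|E\|\le4C_1\gamma\le\varepsilon$ and $\|W\|\le2C_1\gamma$.

The polynomial $P(u)=Bu-y+E(u)$ has the same value and derivative as $F_s-y$ at each $u_j$. So the $\ell_j$ are the vectors defined in (2.1), and (D1) holds. Each active point minimizes $|F_s(u)+v-y|^2$ on $\Gamma_t$, which gives (D2).

The first equation in (3.10) gives $|\mu_0|\le2\lambda M_1$. The second gives

$$\tfrac12\lambda=\Big|\sum_{|\beta|\le p}\langle\mu_\beta,W_\beta\rangle\Big|\le2C_1\gamma\max_{|\beta|\le p}|\mu_\beta| .$$

Therefore

$$|\mu_0|\le8C_1M_1\gamma\max_{|\beta|\le p}|\mu_\beta|=\varepsilon\max_{|\beta|\le p}|\mu_\beta|,$$

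which is (D3). Thus $(\varepsilon,t,\eta,B)$ is degenerate, contrary to the choice of $\eta$. ∎

**Proof of Proposition 15.** If $X_1=Y_1=\{0\}$, this is Proposition 14. Otherwise we eliminate the variable $\xi$.

Near the origin, the equation $\tilde f_2(u,\xi)=0$ defines a $C^p$ map $\xi=\xi_0(u)$. The map $g_0(u)=\tilde f_1(u,\xi_0(u))$ satisfies $g_0(0)=0$ and $\nabla g_0(0)=B$. Using right-hand sides of the form $(y_1,0)$, we see that $g_0+\Gamma$ is open at $0$. Let $M'$ be the constant given by Proposition 14.

Fix $a,h>0$ and let $F=(F_1,F_2)\in\mathcal F(T,a,h,\rho)$. We have $\|\nabla F(x)-T\|\le\rho+h\|x\|$ on $\mathbb B_a(0)$. So, for $\rho$ below a bound depending only on $T$, the map

$$\xi\longmapsto\xi-T_{22}^{-1}(F_2(u,\xi)-y_2)$$

is a $\frac12$-contraction on a neighborhood of the origin that does not depend on $F$. Consequently there are $C=C(T)$ and $a_1=a_1(T,a,h)>0$ such that, for $|u|,\|y_2\|<2a_1$, the equation $F_2(u,\xi)=y_2$ has a $C^p$ solution $\xi(u,y_2)$ with

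$$\|\xi(u,y_2)\|\le C(|u|+\|y_2\|),\qquad\|(\partial_\xi F_2)^{-1}\|\le2\|T_{22}^{-1}\| .$$

For $y=(y_1,y_2)$ small, put

$$g(u)=F_1(u,\xi(u,y_2))-F_1(0,\xi(0,y_2)),\qquad w=y_1-F_1(0,\xi(0,y_2)).$$

Then $|w|\le C'\|y\|$, with $C'=C'(T)$. Repeated differentiation of $F_2(u,\xi(u,y_2))=y_2$ shows that the derivatives of $g$ of orders $2,\dots,p$ are bounded on $\mathbb B_{a_1}(0)$ by a constant $h_1$ independent of $F$ and $y$.

The matrix $\nabla g(0)$ is the Schur complement of $\nabla F(0,\xi(0,y_2))$, and this operator differs from $T$ by at most $\rho+hC\|y_2\|$. Hence $\nabla g(0)\to B$ as $\rho,\|y\|\to0$, uniformly in $F$.

Let $\rho',b'$ be given by Proposition 14 for $a_1$ and $h_1$. Choose $\rho,b>0$ so small that $\|y\|\le b$ implies

$$g\in\mathcal F(B,a_1,h_1,\rho'),\qquad|w|\le\min\{b',a_1/M'\}.$$

Then there is $u$ with $w\in g(u)+\Gamma(u)$ and $|u|\le M'|w|$. The point $x=(u,\xi(u,y_2))$ satisfies $y\in F(x)+G(x)$ and $\|x\|\le M\|y\|$, where $M$ depends only on $T$ and $M'$. ∎

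**Proof of Theorem 9.** By Propositions 12 and 13, the definable sets $Z$ and $Z'$ have empty interior. The assertions about $\mathcal N(\Gamma)$ follow from Lemma 1(c).

For $x\in V$, consider the quadratic polynomial $F_x=A(\cdot,x)-R(x)$. It satisfies

$$F_x(0)=0,\qquad\|\nabla F_x(0)-T\|\le2h\|x\|,\qquad\|\nabla^2F_x\|\le h. \tag{3.11}$$

A point $z$ solves (1.2) with $x_k=x$ exactly when

$$-R(x)\in F_x(z)+G(z). \tag{3.12}$$

Under $(\mathcal H1)$–$(\mathcal H3)$, apply Proposition 15 with $\tilde f=T$ and $a=1$. Under $(\mathcal H3)^\star$, apply Lemma 6. In both cases we obtain $M,\rho,b$ such that $F_x+G$ is $(M,b)$-semiregular at $0$ whenever $2h\|x\|\le\rho$.

Choose $\delta$ with $\mathbb B_\delta(0)\subset V$, $2h\delta\le\rho$, $h\delta^2\le b$ and $2Mh\delta\le1$. For $\|x\|\le\delta$, Lemma 5 gives $\|R(x)\|\le h\|x\|^2\le b$. Hence (3.12) has a solution $z$ with

$$\|z\|\le M\|R(x)\|\le\tfrac12\|x\| .$$

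Induction gives (3.1), and Lemma 5 gives the rates. If $\nabla^2f$ is continuous at $0$, use (1.5) with $\omega_0(r)=\sup\{\|\nabla^2f(x)-\nabla^2f(0)\|:x\in V,\ \|x\|\le r\}$, which tends to $0$ with $r$. ∎

**Proof of Theorem 10.** Eliminating $\xi$ shows that $y\in L(u,\xi)$ if and only if

$$y_1-T_{12}T_{22}^{-1}y_2\in Bu+\Gamma(u),\qquad\xi=T_{22}^{-1}(y_2-T_{21}u). \tag{3.13}$$

If (II) held, then $0$ would not be isolated in $L^{-1}(0)$. So (I) holds. By (3.13), there are $c',a>0$ such that

$$\|z\|\le c'\|y\|\quad\text{whenever }y\in L(z)\text{ and }\|z\|\le a. \tag{3.14}$$

Decrease $a$ so that $\mathbb B_a(0)\subset V$ and $6hac'\le1$. Let $\|x\|,\|z\|\le a$, and suppose that (3.12) holds. Then $-R(x)-(F_x(z)-Tz)\in L(z)$. By (3.11), $\|F_x(z)-Tz\|\le3ha\|z\|$. Hence (3.14) gives $\|z\|\le2c'\|R(x)\|$.

Increase $M$ so that $M\ge2c'$, and decrease $\delta$ so that $3\delta\le a$ and $2Mh\delta\le1$. Then every solution in $\mathbb B_{3\delta}(0)$ satisfies (3.1). Theorem 9 provides a solution within $3\delta/2$ of $x_k$, so any nearest solution lies in that ball.

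For the last assertion, note that under (II) the image of $\Gamma$ by $(u,v)\mapsto(|u|,Bu+v)$ has interior points in $\mathbb R^{m+1}$. Thus $\dim\Gamma\le m$ excludes (II). Then (I) holds, and (3.14) shows that $0$ is isolated in $L^{-1}(0)$. If $G_0$ is monotone, then $(u,v)\mapsto u+v$ is injective on $\Gamma$, so $\dim\Gamma\le m$. ∎

**Proof of Theorem 11.** Taking $\tilde f=T$ gives (i)⇒(ii) and (iii)⇒(i). Proposition 15 gives (ii)⇒(iii), because a $C^p$ map in $\mathcal E$ belongs to $\mathcal F(T,a,h,\rho)$ for some $a,h$ and all $\rho$. Theorem 9 gives (i)⇒(iv), and (iv)⇒(v) is immediate.

Suppose that (i) fails. Then there are $a>0$ and $y_j\to0$ with $y_j\notin L(\mathbb B_a(0))$. Apply Lemma 7 with $P=T$. For the resulting map $\tilde f$ and the starting point $x_0=z_j$, the first step of (1.2) reads $y_j\in L(x_1)$. It has no solution in $\mathbb B_a(0)$, so (v) fails. This argument uses neither $(\mathcal H1)$ nor $(\mathcal H2)$. ∎

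We close with three examples and an extension. In each example $x^*=0$ and $f(0)=0$.

**Example 16.** *The theorems apply where Aubin continuity fails and the degree is zero.* Identify $X=Y=\mathbb R^2$ with $\mathbb C$, and put

$$G(re^{i\phi})=\{re^{3i|\phi|}\},\qquad r\ge0,\ |\phi|\le\pi .$$

This map is continuous and semialgebraic. Let $B$ be a real matrix with $\|B\|<1/4$. Then $L=B+G$ is positively homogeneous, and

$$L(e^{i\phi})=e^{3i|\phi|}(1+\zeta(\phi)),\qquad|\zeta|<1/4,\quad|\zeta'|<1\ \ (0<|\phi|<\pi).$$

As $\phi$ runs through $[0,\pi]$, the argument of $L(e^{i\phi})$ increases by more than $2\pi$. Hence $L$ is open at $0$, and Theorems 9 and 10 apply for almost every such $B$.

The argument has a strict local minimum at $\phi=0$. So $L$ is not open at any point of the positive real axis, and $L^{-1}$ is not Aubin continuous, even with a Hölder exponent. Moreover, $L$ is homotopic to $G$ without zeros on the unit circle. Since $G(\bar z)=G(z)$, its degree is zero.

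**Example 17.** *Assumption $(\mathcal H2)$ cannot be omitted.* On $\mathbb R$, let $f(x)=x^3$ and $G(x)=\{-2x^3\}$. Then $(\mathcal H0)$, $(\mathcal H1)$ and $(\mathcal H3)$ hold. The step (1.2) reads $x_{k+1}^3+(x_{k+1}-x_k)^3=0$. Thus $x_{k+1}=x_k/2$, and the convergence is only linear.

**Example 18.** *Definability cannot be omitted.* For $j\ge1$, put $s_j=10^{-j}/4$ and $O_j=4s_j^2\mathbb Z+(-s_j^2/2,s_j^2/2)$. Define $G:\mathbb R\to2^{\mathbb R}$ by

$$G(\pm s_j)=[3s_j,9s_j]\setminus O_j,\qquad G(0)=\mathbb R\setminus\bigcup_j\big((5s_j,7s_j)\cap(s_j^2+O_j)\big),$$

and $G(x)=\emptyset$ otherwise. Its graph is closed.

We first show that $B+G$ is semiregular at $0$ whenever $|B|\le1$. If $y\in G(0)$, then $x=0$ is a preimage of $y$. Otherwise $y\in(5s_j,7s_j)\cap(s_j^2+O_j)$ for some $j$. Both numbers $y\pm Bs_j$ lie in $[3s_j,9s_j]$. If both were in $O_j$, then $2y$ and $2y-2s_j^2$ would each be at distance less than $s_j^2$ from $4s_j^2\mathbb Z$, which is impossible. So $y$ has a preimage $\pm s_j$, of modulus at most $|y|/5$.

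Now let $B\in(0,1)$ have infinitely many zero decimal digits, as almost every $B$ does. Then $\pm Bs_j\in O_j$ for infinitely many $j$. For these $j$, choose

$$y_j\in(5s_j,7s_j)\cap(s_j^2+4s_j^2\mathbb Z),$$

and put $P(x)=Bx+x^2$. We have $y_j\notin G(0)$ and $y_j-P(\pm s_j)\in O_j$. Also $y_j-P(\pm s_i)<3s_i$ for $i<j$, and $y_j-P(\pm s_i)>9s_i$ for $i>j$. Hence $y_j$ is not in the range of $P+G$.

By Lemma 7, there is a $C^\infty$ function $f$ with $f(0)=0$ and $f'(0)=B$ for which (1.2) has no solution at starting points arbitrarily close to $0$. So for this $G$, the conclusion of Theorem 9 fails on a set of Jacobians of positive measure, although $(\mathcal H3)$ holds.

**Remark 19.** Suppose that $(\mathcal H1)$–$(\mathcal H3)$ hold and that $f$ is $C^q$, $q\ge1$, with a $\theta$-Hölder $q$-th derivative. Replace $A$ by the Taylor polynomial of degree $q$. Then $\|R(x)\|=O(\|x\|^{q+\theta})$. For some fixed $h$ and any $\rho>0$, the polynomial $F_x$ belongs to $\mathcal F(T,1,h,\rho)$ when $x$ is small. The proof of Theorem 9 therefore gives order $q+\theta$, with the same exceptional set for all $q$. The case $q=1$ is the Josephy–Newton method.

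## REFERENCES

[1] I.K. Argyros, An improved convergence analysis of a superquadratic method for solving generalized equations, Rev. Colombiana Mat., 40 (2006), 65–73.

[2] I.K. Argyros, S. Hilout, Superquadratic method for generalized equations under relaxed conditions, Punjab Univ. J. Math., 45 (2013), 1–7.

[3] J.F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim., 29 (1994), 161–186.

[4] S. Burnet, C. Jean-Alexis, A. Piétrus, Exact and inexact Hummel–Seebeck method for variational inclusions, Advances in Analysis, 2 (2017), 257–266.

[5] S. Burnet, A. Piétrus, Local analysis of a cubically convergent method for variational inclusions, Applicationes Mathematicae, 38 (2011), 183–191.

[6] R. Cibulka, M. Fabian, A.Y. Kruger, On semiregularity of mappings, J. Math. Anal. Appl., 473 (2019), 811–836.

[7] R.W. Cottle, J.-S. Pang, R.E. Stone, The linear complementarity problem, Academic Press, Boston, 1992.

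[8] A.L. Dontchev, R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim., 6 (1996), 1087–1105.

[9] A.L. Dontchev, R.T. Rockafellar, Implicit functions and solution mappings, 2nd ed., Springer, New York, 2014.

[10] L. van den Dries, Tame topology and o-minimal structures, Cambridge University Press, 1998.

[11] F. Facchinei, J.-S. Pang, Finite-dimensional variational inequalities and complementarity problems, Springer, New York, 2003.

[12] M. Geoffroy, S. Hilout, A. Piétrus, Acceleration of convergence in Dontchev's iterative method for solving variational inclusions, Serdica Math. J., 29 (2003), 45–54.

[13] M. Geoffroy, A. Piétrus, Superquadratic method for solving generalized equations in the Hölder case, Ricerche Mat., 52 (2003), 231–240.

[14] S. Ichiki, Generic linear perturbations, arXiv:1607.03220.

[15] A.D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl., 335 (2007), 882–901.

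[16] F. John, Extremum problems with inequalities as subsidiary conditions, in Studies and essays presented to R. Courant on his 60th birthday, Interscience, New York, 1948, 187–204.

[17] P. Kergin, A natural interpolation of $C^K$ functions, J. Approx. Theory, 29 (1980), 278–293.

[18] J.N. Mather, Generic projections, Ann. of Math., 98 (1973), 226–245.

[19] C.A. Micchelli, A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation, Rocky Mountain J. Math., 10 (1980), 485–497.

[20] S.M. Robinson, Generalized equations and their solutions, part I: basic theory, Math. Programming Study, 10 (1979), 128–141.

[21] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, arXiv:2607.29114.

[22] T. Roubal, J. Valdman, On Josephy–Halley method for generalized equations, arXiv:2504.17649.
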